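# Worst-Case Eigenvalues and Iteration Counts of the SIMPLER Preconditioner for Planar Stokes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SIMPLER preconditioner with exact inner solves is analyzed for the staggered-grid Stokes equations with no-slip walls, on connected unions of cells of an $N\times N$ grid. For a fixed tolerance, the number of minimal residual iterations, maximized over domains and right-hand sides, is $N^{2/3}$ up to logarithmic factors. Over simply connected domains it is $N^{\theta+o(1)}$ with $\theta=2\gamma/(\gamma+4)$. Here $\gamma$ solves $B(\gamma-2)=\gamma-1$, and $B$ is the universal integral means spectrum of conformal maps. Known estimates of $B$ give $0.426<\theta<0.454$. Over the same domains, the largest possible $k$-th eigenvalue has order $(N/\sqrt k)^\gamma$, up to an arbitrarily small loss in the exponent.

**Key words.** SIMPLER preconditioner, eigenvalues, Krylov methods, lower bounds, integral means spectrum.

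**AMS subject classification.** 65N22, 65F08, 30C55

## 1 Introduction.

The subject of this paper is the linear system

$$Ax=\begin{pmatrix}Q&G\\G^T&O\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=b,\qquad Q\in\mathbb R^{n\times n},\quad G\in\mathbb R^{n\times m},\tag{1.1}$$

given by the staggered-grid discretization of the planar Stokes equations with no-slip walls. The flow region may be any connected union of cells of an $N\times N$ grid. The system is preconditioned from the right by SIMPLER, as in the GCR-SIMPLER method [19].

Li and Vuik [14] showed that $2m$ eigenvalues of the preconditioned matrix $\widetilde A$ equal 1. For symmetric $Q$, the others, $\lambda_1\ge\dots\ge\lambda_{n-m}$, solve a symmetric generalized eigenvalue problem. They observed a clustered spectrum on $24\times24$ grids, related it to the small iteration counts, and suggested deriving eigenvalue bounds for the Stokes equations [14, Remark 3.3]. We determine how strong such bounds can be, and what they can guarantee about the iteration.

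The answer involves the universal integral means spectrum

$$B(t)=\sup_f\ \limsup_{r\to1}\frac{\log\int_0^{2\pi}|f'(re^{i\vartheta})|^t\,d\vartheta}{|\log(1-r)|},$$

where $f$ runs over the bounded conformal maps of the unit disc $\mathbb D$. The function $B$ is convex, and $0\le B(-s)\le s$ for $s\ge0$. Hence there are unique numbers $s_*\in[\frac12,1]$, $\gamma$ and $\theta$ with

$$s_*+B(-s_*)=1,\qquad \gamma=2-s_*,\qquad \theta=\frac{2\gamma}{\gamma+4}.\tag{1.2}$$

We prove the following for every $\varepsilon>0$.

1. On every simply connected domain with an inradius of $\rho$ cells, $c\rho\le\lambda_1\le C_\varepsilon\rho^{\gamma+\varepsilon}$ (Propositions 4.1 and 4.2).
2. For $k\le N^2$, the maximum of $\lambda_k$ over simply connected domains lies between $c(N/\sqrt k)^\gamma$ and $C_\varepsilon(N/\sqrt k)^{\gamma+\varepsilon}$ (Proposition 5.3). Here $\lambda_k:=1$ for $k>n-m$.
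3. For a fixed tolerance and exact inner solves, the worst-case iteration count is $N^{\theta+o(1)}$ over simply connected domains. If obstacles are allowed, it is $N^{2/3}$ up to logarithmic factors (Proposition 6.1).

Two known theorems locate these exponents. Binder, Ivrii, Prause and Smirnov [3, Theorem 1.1] proved $B(t)\le t^2/4$ for $|t|\le2$. The almost sure spectrum of $\mathrm{SLE}_4$, found by Gwynne, Miller and Sun [11, Corollary 1.9], gives $B(-s)\ge s+4-2\sqrt{4+2s}$ for $0\le s\le1$. Substitution in (1.2) yields

$$1.085<\tfrac52-\sqrt2\le\gamma\le4-2\sqrt2<1.172,\qquad 0.426<\theta<0.454.\tag{1.3}$$

These two theorems are used only for (1.3).

The closest earlier work concerns the related BFBt preconditioner. Elman [9] proved that it is exact for periodic problems with constant coefficients, and observed and partly analyzed its mesh dependence in the presence of walls. Mesh-dependent eigenvalue bounds are given in [17], boundary effects are studied in [10], and spectral equivalence for a continuous free-slip problem is proved in [18]. Linear growth of the condition number is classical when a clamped plate on a regular domain is preconditioned by a squared Laplacian [4]. On arbitrary domains, the Kantorovich inequality gives $\lambda_1=O(N^2)$, and hence $O(N\log N)$ iterations. We know of no earlier determination of the worst-case exponents.

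Several ideas are borrowed. The relation between integral means and Muckenhoupt weights is due to Hedenmalm [12]; see also [13]. Submultiplicativity arguments for universal spectra go back to [5, 16]. The use of Hardy's inequality for boundary layer energies follows Davies [7]. The two polynomial arguments of Section 6 are standard [2, 15].

Below, $\|\cdot\|$ is the Euclidean or $L^2$ norm, $\|u\|_Q^2=u^TQu$, $|E|$ is the area or cardinality of $E$, and $d_U(x)=\operatorname{dist}(x,\mathbb C\setminus U)$. The positive constants $c,C$ may depend on the exponents $s$ and $\varepsilon$, but not on the domain, $N$ or $k$.

## 2 Description of the spectrum by a projection.

We take the mesh width as the unit of length. A *cell* is a closed unit square with corners in $\mathbb Z^2$. A *grid set* $\Omega$ is the interior of a finite union of cells. These cells are called fluid, and all others solid. A *grid domain* is a connected grid set, and a *hole* is a bounded component of the complement. An edge is *inner* if both adjacent cells are fluid. A vertex is *inner* if it lies in $\Omega$.

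There is one normal velocity $u_e$ for each inner edge, and $u$ is extended by zero to all other edges. The matrix $G$ takes pressure differences across inner edges. One pressure is fixed in each component of $\Omega$, so $\operatorname{rank}G=m$. The viscous matrix is $Q=Q_0+W$, where

$$u^TQ_0u=\sum(u_e-u_{e'})^2,$$

summed over the pairs of lattice edges that differ by a unit translation. The matrix $W$ is diagonal, and $W_e$ is the number of endpoints of $e$ outside $\Omega$. This is the usual reflection at a wall. Thus $D=\operatorname{diag}Q=4I+W$ and $Q\le10I$.

Put $R=-G^TD^{-1}G$. Then $\Pi=I+D^{-1}GR^{-1}G^T$ is the $D$-orthogonal projection onto $\ker G^T$, and formula (2.4) of [14] reads

$$\widetilde A=\begin{pmatrix}I-X\Pi^T&Y\\O&I\end{pmatrix},\qquad
\begin{aligned}X&=(Q-D)(I-\Pi)Q^{-1},\\ Y&=(I-QD^{-1})GR^{-1}(I+G^TQ^{-1}GR^{-1}).\end{aligned}\tag{2.1}$$

Since $\Pi^TD(I-\Pi)=O$, we have

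$$\Pi^T(I-X\Pi^T)=H\Pi^T,\qquad H=\Pi^TQ\Pi Q^{-1}.\tag{2.2}$$

The matrix $H$ is self-adjoint in the $Q^{-1}$ inner product and has the same range as $\Pi^T$. Its $n-m$ nonzero eigenvalues are those of the pencil $(\Pi^TQ\Pi,Q)$. They are at least 1, because $\Pi=I$ on $\ker G^T$. On $\ker\Pi^T$, which has dimension $m$, the matrix $I-X\Pi^T$ is the identity.

The vector $(I-\widetilde A)b$ has the form $(v,0)$. By (2.2), for every polynomial $q$,

$$q(\widetilde A)(I-\widetilde A)^2b=(Xq(H)\Pi^Tv,\,0).$$

Let $\Omega$ lie in an $N\times N$ square. Interlacing with the five-point matrix of a square shows that the $k$-th smallest eigenvalue of $Q$ is at least $ck/N^2$. Each cell is joined to one with fixed pressure by at most $N^2$ steps, so $\|R^{-1}\|\le CN^4$. Finally, $\|\Pi u\|_Q\le C\|u\|$. Together these facts give the following.

**Proposition 2.1.** *For a grid domain in an $N\times N$ square,*

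1. *the spectrum of $\widetilde A$ consists of $2m$ ones and the numbers*
$$\lambda_k=\min_{\operatorname{codim}V<k}\ \max_{0\ne u\in V}\frac{\|\Pi u\|_Q^2}{\|u\|_Q^2},\qquad k=1,\dots,n-m;$$
2. $1\le\lambda_k\le CN^2/k$;
3. $\|q(\widetilde A)(I-\widetilde A)^2\|\le CN^C\max_{k\le n-m}|q(\lambda_k)|$ *for every polynomial $q$.*

**Remark 2.1.** Multiplying $Q$ and $G$ by powers of the mesh width only multiplies $Y$ by such a power. This affects none of our results.

We write $\sigma(\Omega)$ for the $Q$-norm of $\Pi$, so $\sigma^2=\lambda_1$ unless $\Pi=O$. The rest of this section collects four tools.

*Values near a wall.* An edge at bounded distance from a solid cell is joined by boundedly many unit translations to a side of that cell, where $u=0$. Hence, for fixed $a$,

$$\sum_{\operatorname{dist}(e,\partial\Omega)\le a}u_e^2\le C_a\|u\|_{Q_0}^2.\tag{2.3}$$

In particular $Q_0\le Q\le CQ_0$.

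*Stream functions.* Orient the normals so that the discrete curl is $(Z\psi)_{[x,x+\mathbf e_j]}=\psi(x+\mathbf e_j)-\psi(x)$. Then $\ker G^T$ consists of the vectors $Z\psi$ with $\psi$ constant on each hole and zero on the unbounded component of the complement. The operator $Z^TZ$ is the five-point Laplacian of $\mathbb Z^2$. Summation by parts gives

$$\|Z^Tu\|\le C\|u\|_{Q_0},\qquad \|Z\psi\|_{Q_0}=\|Z^TZ\psi\|.\tag{2.4}$$

*The Euclidean projection.* Let $\Pi_0$ be the orthogonal projection onto $\ker G^T$. The vector $z=\Pi u-\Pi_0u$ satisfies $(Dz,z)=(W(u-\Pi_0u),z)$ and $4(z,z)=(W(u-\Pi u),z)$. Therefore

$$\|\Pi u-\Pi_0u\|\le C\min\{\|u-\Pi_0u\|_Q,\ \|u-\Pi u\|_Q\}.\tag{2.5}$$

*Vector fields.* Cut each cell along a diagonal. On each triangle, let $F_u$ be the constant vector formed by the values of $u$ on the horizontal and the vertical side. Then $\int F_u\cdot F_v=(u,v)$, and $F_{Z\psi}$ is the gradient of the piecewise linear interpolant of $\psi$.

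Let $\widetilde F_u\in H^1_0(\Omega)^2$ be piecewise linear, equal to $(u_{[x,x+\mathbf e_1]},u_{[x,x+\mathbf e_2]})$ at inner vertices $x$, and zero at the other vertices. By (2.3),

$$\|F_u-\widetilde F_u\|+\|\nabla\widetilde F_u\|\le C\|u\|_Q.\tag{2.6}$$

## 3 Some estimates for conformal maps.

For a conformal map $f:\mathbb D\to U$, put

$$a_f(z)=(1-|z|^2)|f'(z)|,\qquad J_s(f)=\int_{\mathbb D}a_f^{-s}.$$

Let $S$ be the class of maps with $f(0)=0$ and $f'(0)=1$. By Koebe's theorems [8], $d_U\circ f\le a_f\le4\,d_U\circ f$, and $a_f$ varies by a bounded factor on sets of bounded hyperbolic diameter. We also use Ancona's inequality [1] for simply connected $U$:

$$\int_Uv^2d_U^{-2}\le16\int_U|\nabla v|^2,\qquad v\in H_0^1(U).\tag{3.1}$$

By (1.2), $J_s(f)<\infty$ if $f$ is bounded and $0<s<s_*$. The circular means of $|f'|^{-s}$ increase with the radius, so

$$J_s(f)\ge c(1-r)^{1-s}\int_0^{2\pi}|f'(re^{i\vartheta})|^{-s}d\vartheta\qquad(r\ge\tfrac12).$$

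Thus for each $s>s_*$ some bounded $f$ has $J_s(f)=\infty$. We need uniform versions of both statements.

*Unbounded maps.* A map $f\in S$ omits points $w_1,w_2$ with $|w_j|=j$. The function $g_j=\sqrt{1-f/w_j}$, with $g_j(0)=1$, is univalent. Its image contains the disc of radius $1/16$ about 1 and is disjoint from its own negative. So $|1+g_j|\ge1/16$, and

$$f_j=8w_j\Big(\frac1{1+g_j}-\frac12\Big)\in S,\qquad |f_j|\le264,\qquad f_j'=\frac{4f'}{g_j(1+g_j)^2}.$$

Since $|w_1-w_2|\ge1$, at each point one of the $|g_j|$ is at least $1/2$. Hence

$$\min(a_{f_1},a_{f_2})\le Ca_f.\tag{3.2}$$

In particular, $J_s(f)<\infty$ for all $f\in S$ and $0<s<s_*$.

*A tree.* For $\phi$ conformal on the upper half-plane $\mathbb H$, put $a_\phi(x+iy)=y|\phi'(x+iy)|$. Let $\mathcal S$ be the compact class with $\phi(i)=0$ and $\phi'(i)=1$. The substitution $\phi(z)=2if(\zeta)$, $\zeta=(z-i)/(z+i)$, identifies $\mathcal S$ with $S$, and $a_\phi(z)=a_f(\zeta)$.

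This substitution distorts area by bounded factors on $T=[-1,1]\times(0,1]$, and the image of $T$ contains half of $\mathbb D$. Since $S$ is invariant under rotations, estimates on $T$ for all $\phi\in\mathcal S$ are equivalent to estimates on $\mathbb D$ for all $f\in S$.

For $z=x+iy$, put

$$T_z=x+yT,\qquad \phi_z(w)=\frac{\phi(x+yw)-\phi(z)}{y\phi'(z)}.$$

Then $\phi_z\in\mathcal S$ and

$$a_{\phi_z}(w)=a_\phi(x+yw)/a_\phi(z).\tag{3.3}$$

Form the binary tree with root $i$ in which $z$ has the children $x\pm y/2+iy/2$. The upper halves of the boxes $T_z$ of its nodes tile $T$. There is an absolute constant $\kappa>1$ such that $a_\phi/a_\phi(z)\in[1/\kappa,\kappa]$ on the closed upper half of $T_z$, which contains both children.

*A uniform upper estimate.* Fix $0<s<s_*$. Let $\Gamma_k(\phi)=4^{-k}\sum a_\phi(z)^{-s}$, summed over level $k$ of the tree. The sum $\sum_k\Gamma_k(\phi)$ is comparable with $\int_Ta_\phi^{-s}$, so $\Gamma_k(\phi)\to0$ for each $\phi\in\mathcal S$. By (3.3), $\Gamma_k=\mathcal L^k1$ for the positive operator

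$$(\mathcal L\Theta)(\phi)=\tfrac14\sum_{z\text{ of level }1}a_\phi(z)^{-s}\,\Theta(\phi_z).$$

By compactness there is $k_0$ such that $\min_{1\le k\le k_0}\Gamma_k\le\frac12$ on $\mathcal S$. The function $\Theta=\min_{0\le k<k_0}2^{k/k_0}\Gamma_k$ satisfies $c\le\Theta\le1$ and

$$2^{1/k_0}\mathcal L\Theta\le\min_{1\le k\le k_0}2^{k/k_0}\Gamma_k\le\Theta.$$

Hence $\Gamma_k\le C2^{-k/k_0}$, and $J_s$ is bounded on $S$.

The same is true of $J_{-s}$. Indeed, for $f\in S$, Littlewood's inequality $\int|f(re^{i\vartheta})|d\vartheta\le2\pi r/(1-r)$ and the bound $|zf'/f|\le(1+r)/(1-r)$ (see [8]) give $\int a_f(re^{i\vartheta})d\vartheta\le C/(1-r)$. Hölder's inequality and $s<1$ then bound $J_{-s}$.

By (3.3), for every conformal $\phi$ and every $z\in\mathbb H$, the averages of $a_\phi^{\pm s}$ over $T_z$ are at most $Ca_\phi(z)^{\pm s}$. So the even extension of $a_\phi^{-s}$ is a Muckenhoupt $A_2$ weight in the plane, with a constant depending only on $s$. To see this, note that it varies by a bounded factor on a square whose distance from the real axis exceeds its side. Any other square lies in the union of a box $T_z$ of comparable size and its mirror image.

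Calderón–Zygmund operators are bounded on $L^2$ with an $A_2$ weight, with norm controlled by the $A_2$ constant [6]. We apply this to $\nabla\Delta^{-1}\operatorname{div}$, acting on fields whose first component is odd and whose second component is even in $y$. On $\mathbb H$ this operator is the orthogonal projection onto the closure of $\nabla C_c^\infty(\mathbb H)$. Pulling back 1-forms by $\phi:\mathbb H\to U$ is an $L^2$ isometry, and it identifies that projection with the orthogonal projection $\mathcal P_U$ onto $\nabla H_0^1(U)$. The weight becomes comparable with $d_U^{-s}$.

*A lower estimate at every scale.* Let $\Phi(t)$ be the supremum, over $\phi\in\mathcal S$, of the fraction of $T$ covered by the boxes of nodes with $a_\phi(z)\le t$. For $t<1$, a maximal such box has $a_\phi(z)>t/\kappa$. So (3.3) gives

$$\Phi(tt')\le\Phi(t)\Phi(\kappa t')\qquad(t<1,\ t'\le1).$$

For $t<1/\kappa$ it follows that

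$$|\{w\in T:a_\phi(w)\le t^k\}|\le2\Phi(\kappa t^k)\le2\Phi(\kappa t)^k.$$

If $\Phi(\kappa t)<t^{s_*}$ for one such $t$, then $J_s$ would be finite on all of $S$ for some $s>s_*$, which is false. Thus $\Phi(\kappa t)\ge t^{s_*}$. The upper halves of the corresponding maximal boxes carry half their area, and $a_\phi\le\kappa^2t$ on them. Returning to the disc and using (3.2), we obtain the second part of the following statement.

**Proposition 3.1.**

1. *For $0<s<s_*$, every bounded simply connected $U$ and every $F\in L^2(U)^2$,*
$$\int_U|\mathcal P_UF|^2d_U^{-s}\le C\int_U|F|^2d_U^{-s}.$$
2. *For every $0<t\le1$ there is $f\in S$ with $|f|\le264$ and $|\{a_f\le t\}|\ge ct^{s_*}$.*

## 4 Bounds for the spectrum on simply connected domains.

Let $\Omega$ be a simply connected grid domain in an $N\times N$ square. Put $d=d_\Omega$ and $\rho=\max d$. Given $u$, define $\Psi\in H_0^1(\Omega)$ and $\mathcal E$ by

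$$\nabla\Psi=\mathcal P_\Omega\widetilde F_u,\qquad \mathcal E=\|u\|_Q+\|\nabla\Psi\|_{L^2(\{d<2\})}.$$

We first show that $\|\Pi u\|_Q\le C\mathcal E$.

Poincaré's inequality on the $3\times3$ blocks centred at solid cells gives $\|\Psi\|_{L^2(\{d<1\})}\le C\mathcal E$. Choose $\chi\in C_c^\infty(\Omega)$, equal to 1 on $\{d\ge1\}$, with derivatives up to order two bounded by an absolute constant. Since $\Delta\Psi=\operatorname{div}\widetilde F_u$,

$$\|\nabla((1-\chi)\Psi)\|\le C\mathcal E,\qquad \|\nabla^2(\chi\Psi)\|=\|\Delta(\chi\Psi)\|\le C\mathcal E.$$

Piecewise linear interpolation of $\chi\Psi$ therefore shows that $\nabla\Psi$ is within $C\mathcal E$ of the space

$$\{F_z:z\in\ker G^T\}\subset\nabla H_0^1(\Omega).$$

The fields $\nabla\Psi$ and $\widetilde F_u$ have the same orthogonal projection onto this space. The projection of $F_u$ is $F_z$ with $z=\Pi_0u$. By (2.6), $\|F_z-\nabla\Psi\|\le C\mathcal E$.

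Triangles that touch $\partial\Omega$ lie in $\{d<2\}$. So the entries of $z$ on edges touching $\partial\Omega$ have norm at most $C\mathcal E$. They control $Z^Tz$ at the vertices that are not inner, while $Z^Tz=Z^Tu$ at inner vertices. Now (2.3) and (2.4) give $\|z\|_Q\le C\mathcal E$, and (2.5) gives $\|\Pi u\|_Q\le C\mathcal E$.

By Proposition 3.1, for $0<s<s_*$,

$$\|\Pi u\|_Q^2\le C\|u\|_Q^2+C\int_\Omega|\widetilde F_u|^2d^{-s}.\tag{4.1}$$

By (3.1) and (2.6), the set $\{d\le2\ell\}$ contributes at most $C\ell^{2-s}\|u\|_Q^2$ to the integral. For $\ell=\rho$ this set is all of $\Omega$.

To bound $\lambda_k$, take $\ell=2N/\sqrt k$ and tile the plane by squares of side $\ell$. Require $\widetilde F_u$ to have mean zero on each tile contained in $\Omega$. These are at most $k/2$ linear conditions on $u$. The tiles concerned cover $\{d>2\ell\}$, so Poincaré's inequality bounds the rest of the integral by $C\ell^{2-s}\|u\|_Q^2$ as well. Proposition 2.1 now yields the upper bound.

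**Proposition 4.1.** *For a simply connected grid domain of inradius $\rho$ in an $N\times N$ square, $1\le k\le N^2$ and $\varepsilon>0$,*

$$\lambda_k\le C_\varepsilon\min\{\rho,\,N/\sqrt k\}^{\gamma+\varepsilon}.$$

For the lower bounds, let $f:\mathbb D\to U$ be a bounded conformal map with $f'(0)>0$. Put $x_0=f(0)$, and assume $\rho:=d_U(x_0)\ge20$. Let $\Omega\subset U$ be a simply connected grid domain with $x_0\in\Omega$ and $d_U\le2$ on $\partial\Omega$. Write $\sigma=\sigma(\Omega)\ge1$.

Let $\eta\ge0$ be a fixed smooth radial bump, dilated so that its support is the disc of radius $\rho/2$ about $x_0$. For $j=1,2$, let $u^j$ equal the midpoint value of $\eta$ on edges parallel to $\mathbf e_j$, and zero on the others. Then

$$\|u^j\|_Q+\|F_{u^j}-\eta\mathbf e_j\|\le C.$$

Define $\Psi_j\in H^1_0(U)$ by $\nabla\Psi_j=\mathcal P_U(\eta\mathbf e_j)$. We claim that

$$\|\nabla\Psi_j-F_{\Pi u^j}\|\le C\sigma.\tag{4.2}$$

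Put $w=u^j-\Pi_0u^j$, so that $\|w\|_Q\le C\sigma$ by (2.5). For $v\in C_c^\infty(U)$, let $\bar v(x)$ be its mean on the unit square centred at $x\in\mathbb Z^2$. Let $v_1$ be the piecewise linear interpolant of $\bar v$. Poincaré's inequality gives $\|v-v_1\|+\|\nabla v_1\|\le C\|\nabla v\|$. We have

$$\int F_w\cdot\nabla v=\int(F_w-\widetilde F_w)\cdot\nabla(v-v_1)-\int(\operatorname{div}\widetilde F_w)(v-v_1)+(Z^Tw,\bar v).$$

The first two terms are at most $C\sigma\|\nabla v\|$ by (2.6). So is the third, because $Z^Tw$ is supported on $\partial\Omega$ and, by (3.1),

$$\sum_{x\in\mathbb Z^2\cap\partial\Omega}\bar v(x)^2\le\int_{\{d_U<3\}}v^2\le C\|\nabla v\|^2.$$

Hence

$$\int(\nabla\Psi_j-F_{\Pi_0u^j})\cdot\nabla v=\int(\eta\mathbf e_j-F_{u^j}+F_w)\cdot\nabla v\le C\sigma\|\nabla v\|.$$

The field on the left belongs to $\nabla H_0^1(U)$, so its norm is at most $C\sigma$. With (2.5), this proves (4.2).

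Let $g_U$ be the Green function of $U$. Outside the support of $\eta$, the mean value property gives $\Psi_j(y)=(\int\eta)\,\partial_{x_j}g_U(x_0,y)$. Differentiating the Green function of the disc, we find there

$$\Psi_1(f(z))=\alpha\operatorname{Re}(1/z-z),\qquad\Psi_2(f(z))=\alpha\operatorname{Re}(i/z+iz),\qquad\alpha=\frac{\int\eta}{2\pi f'(0)}\ge c\rho.$$

The squared gradients in $z$ add up to $\alpha^2(2+2|z|^{-4})\ge4\alpha^2$. The Dirichlet integral is conformally invariant. Thus, for measurable $E\subset U$ disjoint from the support of $\eta$, (4.2) gives

$$\rho\,|f^{-1}(E)|^{1/2}\le C\sigma+C\sum_{j=1}^2\|F_{\Pi u^j}\|_{L^2(E)}.\tag{4.3}$$

For $E=\{x\in U:d_U(x)\le1\}$, the sum is at most $C\sigma$ by (2.3). Therefore

$$\lambda_1\ge c\rho^2\,|\{a_f\le1\}|.\tag{4.4}$$

We apply (4.4) twice. First, for a large integer $r$, let $f$ be $r/600$ times the map of Proposition 3.1(2) with $t=600/r$. Then $\rho\ge cr$. Declare fluid the cells contained in $U$. The solid cells cover the connected set $\mathbb C\setminus U$, and each meets it, so there are no holes. The component $\Omega$ containing $x_0$ satisfies our assumptions, fits in an $r\times r$ square, and has $\lambda_1\ge cr^{2-s_*}$.

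Second, let $U=\Omega$ be any simply connected grid domain, and let $x_0$ maximize $d_\Omega$. We may assume $\rho\ge20$, since $\lambda_1\ge1$. Fix a small absolute $t>0$ so that $a_f\le1$ within hyperbolic distance 1 of $\{a_f=t\}$. The component $V$ of $\{a_f>t\}$ containing 0 is relatively compact in $\mathbb D$. Let $\omega$ be its harmonic measure at 0. Since $\log|f'|$ is harmonic, Jensen's inequality gives

$$\int(1-|z|^2)\,d\omega\ge\exp\int\log\frac t{|f'|}\,d\omega=\frac t{f'(0)}\ge\frac c\rho.$$

Choose a maximal set of points $z_i\in\partial V$ with mutual hyperbolic distances at least 1. By comparison with the Green function of $\mathbb D$, the hyperbolic unit disc about $z_i$ has $\omega$-measure at most $C(1-|z_i|)$. The discs of radius $1/2$ are disjoint, so

$$c/\rho\le C\sum_i(1-|z_i|)^2\le C\,|\{a_f\le1\}|.$$

We have proved the following.

**Proposition 4.2.**

1. *For each large $r$, some simply connected grid domain in an $r\times r$ square has $\lambda_1\ge cr^\gamma$.*
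2. *Every simply connected grid domain of inradius $\rho$ has $\lambda_1\ge c\rho$.*

**Remark 4.1.** Nearly the worst growth occurs on a fixed region. Take a bounded $f$ with $J_{s_*+\varepsilon/2}(f)=\infty$. Then $|\{a_f\le h\}|$ is not $O(h^{s_*+\varepsilon})$. By (4.4) for $f/h$, the inner staircase approximations of $f(\mathbb D)$ with mesh width $h$ satisfy $\limsup_{h\to0}h^{\gamma-\varepsilon}\lambda_1=\infty$.

## 5 Examples with prescribed eigenvalues.

A few large eigenvalues hardly delay a Krylov method. To bound the iteration count from below, we must place many eigenvalues accurately. We begin with the effect of adding a single cell.

Let $\Omega\subset\Omega'$ be grid sets without holes in an $r\times r$ square, $r\ge2$. Suppose that they differ by one cell, which lies in the rightmost column of $\Omega'$. Move the square so that this is its last column. Primes refer to $\Omega'$, and "near" means within distance 3 of the new cell.

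Let $L$ be the restriction of $Z^TDZ$ to the inner vertices. The matrix $L/4$ and the two diagonal blocks of $Q$ arise from the five-point Dirichlet matrix of a square by taking a principal submatrix and increasing its diagonal. So their inverses are nonnegative and are bounded entrywise by the inverse for the square.

At bounded distance from the right side, the normalized sine eigenvector with indices $(i,j)$ is $O(i/r^2)$. Its eigenvalue is at least $c(i^2+j^2)/r^2$. Thus the coordinate vectors of near inner edges $e$ and near inner vertices $x$ satisfy

$$\|Q^{-1}\delta_e\|^2,\ \|L^{-1}\delta_x\|^2\le C\sum_{i,j\le r+1}\frac{i^2}{(i^2+j^2)^2}\le C\log r.\tag{5.1}$$

The same holds for $\Omega'$.

Let $V_0$ be the space of velocity vectors that vanish on the edges meeting the new cell. This space and its norm are the same for both sets. If $v$ is $Q$-orthogonal to $V_0$, then $Qv$ is supported on these edges, and (5.1) gives

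$$\|\Pi v\|_Q\le C\|v\|\le C\sqrt{\log r}\,\|v\|_Q.$$

So restricting $\Pi$ or $\Pi'$ to $V_0$ changes its norm by $O(\sqrt{\log r})$.

Now let $u\in V_0$ with $\|u\|_Q=1$, and write $\Pi u=Z\psi$ and $\Pi'u=Z\psi'$. We have $L\psi=Z^TDu$ at inner vertices, and $\|Z^TDu\|\le C$. By (5.1), $\psi$ is $O(\sqrt{\log r})$ at near vertices, and so is $\psi'$. By (2.3), $u$ is $O(1)$ on near edges. For $z=\Pi'u-\Pi u$,

$$(D'z,z)=\big(Z^TD'(u-\Pi u),\ \psi'-\psi\big).$$

Only the corners of the new cell and their neighbours contribute to the right side. Hence $\|z\|^2\le C\log r$. Replacing $W$ by $W'$ also changes $\|\Pi u\|_Q^2$ by only $O(\log r)$. This proves the following.

**Proposition 5.1.** *If two grid sets $\Omega\subset\Omega'$ without holes in an $r\times r$ square, $r\ge2$, differ by one cell in the rightmost column of $\Omega'$, then*

$$|\sigma(\Omega')-\sigma(\Omega)|\le C\sqrt{\log r}.$$

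A *room of size $r$* is a grid domain in an $r\times r$ square whose two rightmost columns contain one cell each. These two cells form its *door*.

**Example 5.1.** *Simply connected rooms.* Let $r$ be large and $\log r\le t\le cr^{\gamma/2}$. Take the domain of Proposition 4.2(1) for $r-2$. Build it cell by cell, from left to right and upwards within each column. No intermediate set has holes: its complement is the union of the original complement and all later lattice cells, and these are two connected sets that meet.

Stop when $\sigma\ge t$ for the first time. Since $Q$ and $\Pi$ split over components, one component has the same $\sigma$. Append two cells to the right of a rightmost cell of this component. By Proposition 5.1, the resulting simply connected room has $|\sigma-t|\le C\sqrt{\log r}$.

**Example 5.2.** *Rooms with obstacles.* For large $r$, let $\Omega_\emptyset$ be the square $(2,r-2)^2$ with a door appended. Let $\Lambda_*$ be the set of cells in $E=[r/10,r/5]^2$ with lower left corner in $(10\mathbb Z)^2$. For $\Lambda\subset\Lambda_*$, let $\Omega_\Lambda$ be the room obtained by making the cells of $\Lambda$ solid. We index its matrices and its $\sigma$ by $\Lambda$. Let $|v|_\Lambda$ be the Euclidean norm of $v$ on the edges meeting a cell of $\Lambda$. By Proposition 4.1, $\sigma_\emptyset=o(r)$.

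Let $\Lambda'\subset\Lambda$ and $M=\Lambda\setminus\Lambda'$. Let $u$ be a velocity vector of $\Omega_\Lambda$, and put $z=\Pi_{\Lambda'}u-\Pi_\Lambda u$. We claim that

$$\|z\|\le C|u-\Pi_\Lambda u|_M,\qquad \|z\|\le C\big(|u|_M+|\Pi_{\Lambda'}u|_M\big).\tag{5.2}$$

Given a divergence-free $y$ on $\Omega_{\Lambda'}$, replace its stream function at the four corners of each cell of $M$ by their mean. This gives a divergence-free $y^\circ$ on $\Omega_\Lambda$ with $\|y-y^\circ\|\le C|y|_M$. Both $y-y^\circ$ and $D_\Lambda-D_{\Lambda'}$ are supported on the edges meeting $M$.

With $w=u-\Pi_\Lambda u$, the first bound in (5.2) follows from

$$(D_{\Lambda'}z,z)=((D_{\Lambda'}-D_\Lambda)w,z)+(D_\Lambda w,z-z^\circ).$$

With $y=\Pi_{\Lambda'}u$ and $v=\Pi_\Lambda u-y^\circ$, the second follows from

$$(D_\Lambda v,v)=(D_\Lambda(y-y^\circ),v)+((D_\Lambda-D_{\Lambda'})(u-y),v).$$

We draw three consequences.

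(a) *We have $\sigma_{\Lambda_*}\ge cr$.* Use (4.3) for $\Omega_\emptyset\subset U=(0,r)^2$, with $x_0$ the centre. The left side is a constant times $r$, and the $u^j$ vanish near $E$. All of $E$ is at bounded distance from $\Lambda_*$. So (2.3) and the first bound in (5.2) give $\|F_{\Pi_\emptyset u^j}\|_{L^2(E)}\le C\sigma_{\Lambda_*}$. Hence $r\le C(\sigma_\emptyset+\sigma_{\Lambda_*})$.

(b) *We have $\sigma_\Lambda\le C\sigma_\emptyset+C\sqrt{|\Lambda|\log r}$.* Let $\|u\|_{Q_\Lambda}=1$ and $\Pi_\emptyset u=Z\psi$. Then $\|u\|_{Q_\emptyset}\le1$, $\|Z\psi\|\le Cr$ and $\|\psi\|\le Cr^2$. Away from the outer wall, $Z^TZ\psi=Z^Tu$. Take a smooth interior cutoff $\chi$ of scale $r$, equal to 1 on the $r/40$-neighbourhood of $E$. By (2.4), $\|Z(\chi\psi)\|_{Q_0}\le C$. The discrete Sobolev inequality $\max|v_e|\le C\sqrt{\log r}\,\|v\|_{Q_0}$ therefore bounds $u$ and $\Pi_\emptyset u$ by $C\sqrt{\log r}$ at the obstacles. The second bound in (5.2), with $\Lambda'=\emptyset$, completes the estimate.

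(c) *A cell can be removed from any nonempty $\Lambda$ so that $\sigma$ decreases by at most $C\sigma_\Lambda/\sqrt{|\Lambda|}$.* Let $u$ be a $Q_\Lambda$-unit vector attaining $\sigma_\Lambda$. By (2.3), some one-cell set $M\subset\Lambda$ satisfies

$$|u|_M+|\Pi_\Lambda u|_M\le C\sigma_\Lambda/\sqrt{|\Lambda|}.$$

Removing this obstacle does not increase the norm of $u$. By the first bound in (5.2), and because $W$ changes only on edges meeting $M$, the norm of the projection of $u$ changes by at most $C\sigma_\Lambda/\sqrt{|\Lambda|}$.

Given a large $t$, take $r=\lceil Ct\rceil$, so that $\sigma_{\Lambda_*}\ge t$ and $\sigma_\emptyset=o(t)$. Remove obstacles as in (c) until $\sigma$ first falls below $t$, and let $\Lambda$ be the set just before this happens. By (b), $\sigma_\Lambda\le C\sqrt{|\Lambda|\log r}$. By (c), $t\le\sigma_\Lambda\le t+C\sqrt{\log r}$.

A room of size $r$ is also a room of any larger size. The two examples therefore give the following.

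**Proposition 5.2.** *Let $\beta\in\{\gamma,2\}$, let $r$ be large, and let $\log r\le t\le cr^{\beta/2}$. There is a room of size $r$ with $|\sigma-t|\le C\sqrt{\log r}$. For $\beta=\gamma$ it can be taken simply connected.*

**Example 5.3.** *Joining rooms without coupling them.* Arrange $\lfloor N/(r+2)\rfloor^2$ square slots of side $r+2$ in an $N\times N$ square. Declare fluid the last column of each slot and the bottom row of the whole array. These cells form a comb. In any of the slots, put a room of size $r$ into the upper right $r\times r$ square, with the last cell of its door on the comb. The result is a grid domain. It is simply connected if all the rooms are.

Each inner edge belongs to exactly one room or to the comb. Two inner edges are coupled by $Q$ only if they are opposite sides of a cell or lie inside a $2\times2$ fluid block. No such block contains a comb cell. In a cell shared by a room and the comb, the room's edge is vertical and the comb's edges are horizontal. So $Q$ and $D$ are the direct sums of the matrices of the pieces.

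The cell graph of the comb is a tree, and each room is attached to it at one node. Hence $\ker G^T$ splits in the same way. By (2.1), $I-X\Pi^T$ is the direct sum of the corresponding matrices of the rooms and of the identity on the comb.

In particular, take $r=\lfloor N/\lceil\sqrt k\,\rceil\rfloor-2$. If $r$ is large, $k$ copies of one simply connected room give $\lambda_k\ge cr^\gamma$. Otherwise $N/\sqrt k$ is bounded, and $\lambda_k\ge1$ suffices. With Proposition 4.1, this proves the following.

**Proposition 5.3.** *For $1\le k\le N^2$ and $\varepsilon>0$, the maximum over simply connected grid domains in an $N\times N$ square satisfies*

$$c\,(N/\sqrt k)^\gamma\le\max_\Omega\lambda_k\le C_\varepsilon(N/\sqrt k)^{\gamma+\varepsilon}.$$

## 6 The number of iterations.

Fix $0<\tau<1$. Let $\operatorname{it}_\tau(\Omega)$ be the least $k$ with the following property: for every $b$, some polynomial $q$ of degree at most $k$, with $q(0)=1$, satisfies $\|q(\widetilde A)b\|\le\tau\|b\|$. This is the worst-case step count of GMRES in exact arithmetic. GCR has the same iterates unless it breaks down.

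*Upper bound.* Suppose that $\lambda_k\le C(N/\sqrt k)^\beta$ for all $k\le N^2$. Choose $k=\lceil N^{2\beta/(\beta+4)}\rceil$, so that $\sqrt{\lambda_k}\le Ck$. Let $t_j$ be the Chebyshev polynomial of degree $j$ for the interval $[1,\lambda_k+1]$, normalized by $t_j(0)=1$. Put

$$q(x)=t_j(x)\prod_{i=1}^k(1-x/\lambda_i).$$

This polynomial vanishes at $\lambda_1,\dots,\lambda_k$. At the other $\lambda_i$ its modulus is at most $2e^{-cj/k}$. By Proposition 2.1(3), the residual polynomial $(1-x)^2q(x)$ gives

$$\operatorname{it}_\tau(\Omega)\le CN^{2\beta/(\beta+4)}\log(N/\tau).\tag{6.1}$$

We may take $\beta=2$ for every grid domain, and any fixed $\beta\in(\gamma,2]$ for simply connected ones.

*Lower bound.* Let $\beta\in\{\gamma,2\}$, let $N$ be large, and put

$$\ell=\log^2N,\qquad K=\lfloor N^{2\beta/(\beta+4)}/\ell\rfloor,\qquad r=\lceil CN^{4/(\beta+4)}\rceil.$$

For a suitable $C$, Proposition 5.2 supplies $K$ rooms of size $r$ with

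$$\sigma_j=\ell(j+\delta_j),\qquad|\delta_j|\le1/\log N,\qquad j=1,\dots,K.$$

Example 5.3 has at least $cN^{2\beta/(\beta+4)}\ge K$ slots, so we can join them all. Then $\widetilde A$ has the eigenvalues $\mu_j=\sigma_j^2$ from the rooms and $\mu_0=1$ from the comb. It has corresponding real unit eigenvectors $v_0,\dots,v_K$ with disjoint supports and zero pressure part.

For $0\le j\le K$, put $w_j=\prod_{0\le i\le K,\,i\ne j}\mu_i/|\mu_i-\mu_j|$. Let

$$w=\sum_{j=0}^Kw_j,\qquad b=\sum_{j=0}^K\sqrt{w_j/w}\ v_j,$$

so that $\|b\|=1$. If $\deg q\le K$ and $q(0)=1$, Lagrange interpolation and the Cauchy–Schwarz inequality give

$$1\le\sum_{j=0}^Kw_j|q(\mu_j)|\le w\,\|q(\widetilde A)b\|.\tag{6.2}$$

We have $w_0=\prod_{i\ge1}(1-1/\mu_i)^{-1}=1+O(\ell^{-2})$. For $j\ge1$, we use the identity

$$\prod_{1\le i\le K,\ i\ne j}\frac{i^2}{|i-j|(i+j)}=\frac{2\,(K!)^2}{(K-j)!\,(K+j)!}\le2.$$

The perturbations $\delta_i$ change the logarithm of this product by at most

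$$\frac C{\log N}\sum_{i\ne j}\Big(\frac1i+\frac1{|i-j|}\Big)\le C.$$

Including the factor $1/(\mu_j-1)$ for $i=0$, we get $w_j\le C/(\ell j)^2$. So $w=1+O(\ell^{-2})$. By (6.2), the relative residual after $K$ steps is still at least $1-C/\log^4N$, which exceeds $\tau$ for large $N$. Combining this with (6.1), we reach the main result.

**Proposition 6.1.** *Fix $0<\tau<1$ and $\varepsilon>0$. For all sufficiently large $N$,*

1. *over the simply connected grid domains in an $N\times N$ square,*
$$\frac{N^\theta}{\log^2N}\le\max_\Omega\operatorname{it}_\tau(\Omega)\le N^{\theta+\varepsilon};$$
2. *over all grid domains in an $N\times N$ square,*
$$\frac{N^{2/3}}{\log^2N}\le\max_\Omega\operatorname{it}_\tau(\Omega)\le CN^{2/3}\log N.$$

**Remark 6.1.** The lower bounds use a pure body force. They apply to every method whose $k$-th residual is $q(\widetilde A)b$ with $\deg q\le k$ and $q(0)=1$, including restarted and truncated GCR.

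## 7 Concluding remarks.

The clustering observed in [14] does not survive refinement on any simply connected region with no-slip walls, since $\lambda_1$ grows at least linearly with the inradius in cells. What survives is the decay of $\lambda_k$ with $k$, and this keeps the iteration count well below $\sqrt{\lambda_1}$ in the worst case. For simply connected domains the exponent is determined by conformal geometry. By (1.2), an improved exponent in either direction for GCR-SIMPLER is equivalent to an improved bound for the root of $s+B(-s)=1$.

The results concern two-dimensional Stokes flow on uniform grids with exact inner solves. They are asymptotic, and no numerical tests are reported. The domains that force the largest iteration counts depend on $N$. We have not determined the worst iteration count under refinement of one fixed region, nor whether the $\varepsilon$ in the upper bounds can be removed.
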